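# A Short Proof of the Discretization Bound for Polite Information Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein, Gal, and Reiner schedule $n$ probes of an information source over a period of length $T$, at least $\delta\ge0$ time units apart, by dynamic programming on a grid of candidate times. Their main guarantee bounds the expected obsolescence cost added by the grid. It assumes that the importance level and update intensity are bounded by $\bar a$ and $\bar\lambda$, and that either $\delta=0$ or the grid is uniform with step dividing $\delta$. If $\gamma$ is the largest step, their bound is $\bar a\bar\lambda((n/2)\gamma^2+T\gamma)$.

Under the same assumptions, we prove the smaller bound $\bar a\bar\lambda T\gamma$ in a few lines, with no auxiliary lemmas. We round every probe up to the grid and observe that no update is then delivered more than one step later than before.

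## 1 Introduction

Suppose a client keeps a copy of data held by a server, and learns of changes only by probing. To be *polite*, the client limits the number of its probes and leaves a minimum gap between them. Every update accrues an obsolescence cost until a probe collects it, and the client would like the expected total to be small.

Eckstein, Gal, and Reiner [2, 3] approach this problem by confining the probes to a finite grid, on which dynamic programming finds an optimal schedule. Their main theorem, Proposition 8 of [2] with its Corollary 9, shows that little is lost on a fine grid, provided the data are bounded and the grid is compatible with the minimum gap. The proof moves each probe to the *nearest* grid point and estimates the change in cost of each *interval between probes*. It uses three lemmas for the cost and a case analysis for feasibility.

We instead move each probe to the *next* grid point, and follow each *update*. A probe moved earlier may miss updates, which must then wait for a later probe. A probe moved later misses none, so each update waits at most one additional grid step. The cost comparison becomes a single pointwise inequality, and feasibility takes one more line. The resulting bound is also stronger, since it does not depend on the number of probes.

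Section 2 states the model. Section 3 recalls the dynamic program and then proves the error bound, Proposition 3, directly from the definitions. Section 4 examines the sharpness of the bound, Section 5 discusses earlier work, and Section 6 concludes.

## 2 Update and Cost Models

We use the model of [2], which originates in [4]. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $T,\ n,\ \delta$ | Horizon, number of probes, minimum gap |
| $\lambda,\ \Lambda$ | Update intensity and its integral |
| $a,\ A$ | Importance function and its integral |
| $\nu_p(t)$ | First probe time of schedule $p$ at or after $t$ |
| $\overline C(p)$ | Expected cost of schedule $p$ |
| $\mathcal T=\{t_0,\dots,t_N\}$ | Grid of candidate probe times |
| $\gamma,\ \alpha$ | Largest length and largest total importance of a grid cell |
| $C^*,\ \ddot C$ | Optimal costs in continuous time and on the grid |

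Table 1: Notation.

### 2.1 Update model

Updates arrive as a nonhomogeneous Poisson process with integrable intensity $\lambda:[0,T]\to[0,\infty)$. Their expected number in $(s,f]$ is $\Lambda(s,f)=\int_s^f\lambda(t)\,dt$.

### 2.2 Cost model

Fix $n\ge1$ and $\delta\ge0$. A schedule $p=(p_0,\dots,p_n)$ is *feasible* if

$$p_0=0,\qquad p_n=T,\qquad p_i-p_{i-1}\ge\delta\quad(i=1,\dots,n).\tag{1}$$

We assume $n\delta\le T$, since otherwise there is no such schedule.

An uncollected update accrues cost at rate $a(\cdot)$, where $a:[0,T]\to[0,\infty)$ is integrable. If it occurs at time $t$ and is collected at time $f$, it therefore costs $A(t,f)=\int_t^f a(\tau)\,d\tau$. The objective is the expected total cost

$$\overline C(p)=\sum_{i=1}^n\overline C(p_{i-1},p_i),\qquad\text{where}\quad \overline C(s,f)=\int_s^f\lambda(t)A(t,f)\,dt.\tag{2}$$

We take (2) as the definition of the objective, and let $C^*$ be its infimum over feasible schedules.

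Let $\nu_p(t)=\min\{p_i : p_i\ge t\}$ be the time at which an update occurring at $t$ is collected. Because $\nu_p(t)=p_i$ on $(p_{i-1},p_i]$, we may write (2) as

$$\overline C(p)=\int_0^T\lambda(t)\,A\big(t,\nu_p(t)\big)\,dt.\tag{3}$$

## 3 Dynamic Programming and Its Error in Discrete Time

Let $\mathcal T$ consist of the times $0=t_0<t_1<\dots<t_N=T$, and call the intervals $[t_{j-1},t_j]$ its *cells*. Let $\ddot C$ be the least cost of a feasible schedule with all probes in $\mathcal T$, or $+\infty$ if there is none.

For completeness, we first show how to compute $\ddot C$. The recursion is that of [2], with three running sums in place of its cost matrix. Put

$$L_j=\Lambda(0,t_j),\qquad A_j=A(0,t_j),\qquad W_j=\int_0^{t_j}\lambda(t)A(0,t)\,dt.$$

Substituting $A(t,t_j)=A_j-A(0,t)$ in (2) gives, for $i\le j$,

$$\overline C(t_i,t_j)=(L_j-L_i)A_j-(W_j-W_i).\tag{4}$$

**Algorithm 1**

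1. Set $L_0=A_0=W_0=0$. For $j=1,\dots,N$, evaluate $\Lambda$, $A$, and $\overline C$ on $[t_{j-1},t_j]$. Obtain $L_j$ and $A_j$ by addition, and $W_j$ from (4) with $i=j-1$.
2. Set $D(0,N)=0$, and $D(0,i)=+\infty$ for $i<N$.
3. For $m=1,\dots,n$ and $i=0,\dots,N$, use (4) to compute
$$D(m,i)=\min_{j\,:\,t_j\ge t_i+\delta}\big\{\overline C(t_i,t_j)+D(m-1,j)\big\},$$
recording a minimizer. An empty minimum is $+\infty$.
4. Return $D(n,0)$. If it is finite, follow the minimizers from $(n,0)$ to obtain a schedule.

Step 3 tries every admissible position for the next probe. By induction on $m$, then, $D(m,i)$ is the least cost on $(t_i,T]$ of following a probe at $t_i$ with $m$ properly spaced grid probes, the last at $T$. Hence $D(n,0)=\ddot C$. Step 1 visits $N$ cells, and step 3 takes $n(N+1)$ minima of at most $N+1$ terms each. This recovers the complexity bound of [2, Proposition 5]:

**Proposition 2** *Suppose $\Lambda$, $A$, and $\overline C$ can be evaluated on any cell in time $E\ge1$, and arithmetic operations take unit time. Then Algorithm 1 computes $\ddot C$, and an optimal grid schedule if one exists, in $O(NE+nN^2)$ time.*

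We now come to the main result, which compares $\ddot C$ with $C^*$. All we ask of the grid is that

$$t\in\mathcal T\ \text{ and }\ t\ge\delta\quad\Longrightarrow\quad t-\delta\in\mathcal T.\tag{5}$$

**Proposition 3** *Suppose (5) holds, and let $\alpha=\max_j A(t_{j-1},t_j)$. Then*

$$\ddot C\le C^*+\alpha\,\Lambda(0,T).$$

**Proof.** Take any feasible schedule $p$, and let $q_i$ be the first point of $\mathcal T$ at or after $p_i$. Then $q_0=0$ and $q_n=T$. Since $q_i-\delta\ge p_i-\delta\ge p_{i-1}\ge0$, condition (5) makes $q_i-\delta$ a point of $\mathcal T$ at or after $p_{i-1}$. The first such point is $q_{i-1}$, so $q_{i-1}\le q_i-\delta$ and $q$ is feasible.

Let $t\in(p_{i-1},p_i]$. Then $t\le q_i$, so $\nu_q(t)\le q_i$. As $a\ge0$ and $[p_i,q_i]$ lies within one cell,

$$A\big(t,\nu_q(t)\big)\le A(t,p_i)+A(p_i,q_i)\le A\big(t,\nu_p(t)\big)+\alpha.$$

Multiply by $\lambda(t)$ and integrate over $(0,T]$. By (3), we obtain $\ddot C\le\overline C(q)\le\overline C(p)+\alpha\Lambda(0,T)$. Now take the infimum over $p$. □

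Specializing to the hypotheses of [2] gives the following.

**Corollary 4** *Suppose $a\le\bar a$ and $\lambda\le\bar\lambda$ on $[0,T]$, and let $\gamma=\max_j(t_j-t_{j-1})$. Assume that either*

*(i) $\delta=0$, or*

*(ii) $t_j=jT/N$ for all $j$, and $\delta=kT/N$ for an integer $k\ge1$.*

*Then*

$$0\le\ddot C-C^*\le\bar a\bar\lambda T\gamma.$$

*In particular, on evenly spaced grids satisfying (i) or (ii), $\ddot C-C^*\le\bar a\bar\lambda T^2/N$.*

**Proof.** Condition (5) is trivial in case (i), and follows from $t_j-\delta=t_{j-k}$ for $j\ge k$ in case (ii). Apply Proposition 3 with $\alpha\le\bar a\gamma$ and $\Lambda(0,T)\le\bar\lambda T$. The lower bound holds because $\ddot C$ is a minimum over a subset of the feasible schedules. □

Corollary 4 implies Proposition 8 of [2], whose bound has the additional term $\bar a\bar\lambda(n/2)\gamma^2$. It also implies the $O(1/N)$ estimate in Corollary 9 of [2].

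## 4 Sharpness of the Bound

The first example shows that the coefficient 1 of $\alpha\Lambda(0,T)$ in Proposition 3 cannot be replaced by a smaller constant.

**Example 5** Take $\delta=0$, $T=N>n\ge2$, $t_j=j$, and $a\equiv1$. For $0<\epsilon<1/2$, let $\lambda$ equal $1/\epsilon$ on $(0,\epsilon]$ and vanish elsewhere. Then $\alpha\Lambda(0,T)=1$. The schedule $(0,\epsilon,T,\dots,T)$ costs $\epsilon/2$. A grid schedule collects nothing before time 1, and so costs at least $1-\epsilon/2$. Thus $\ddot C-C^*\ge1-\epsilon$.

The same example shows why the direction of rounding matters. Rounding to the nearest grid point moves the probe at $\epsilon$ back to $0$, raising the cost to $N-\epsilon/2$.

The second example shows that the rate $1/N$ cannot be improved in general, even for fixed bounded functions $a$ and $\lambda$.

**Example 6** Take $T=1$, $n=2$, and $\delta=0$. Let $\lambda$ be the indicator function of $[0,1/2]$, and $a$ that of $(1/2,1]$. If $p_1\le1/2$, only the updates in $(p_1,1/2]$ incur a cost, which is $1/2$ each. If $p_1\ge1/2$, every update costs $p_1-1/2$. In both cases $\overline C(p)=|p_1-1/2|/2$. Hence $C^*=0$, while $\ddot C=1/(4N)$ on the evenly spaced grid for every odd $N$.

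We do not claim that the constant in the coarser bound of Corollary 4 is best possible.

## 5 Related Work

The obsolescence model is due to Gal and Eckstein [4]. The politeness-constrained problem, the dynamic program, and the $O(1/N)$ guarantee are due to Eckstein, Gal, and Reiner [2], whose proof is the only earlier one known to us. A journal version appeared as [3]. We have not examined its full text, and our comparisons and statement numbers refer to [2].

The argument in [2] extends $\overline C(s,f)$ to reversed intervals, and proves a splitting identity (Lemma 3), a quadratic estimate (Lemma 6), and a two-sided perturbation bound (Lemma 7). It then obtains an optimal schedule by compactness, rounds it, sums the perturbation bounds, and checks the spacing constraint in three subcases. Of these steps, our proof keeps only the idea of rounding a continuous schedule. It does not bound the change in the individual terms of (2), which can be large merely because updates pass from one probe to another.

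Rounding in the safe direction is a standard device. In posted pricing, studied for example by Kleinberg and Leighton [6], lowering a price to a grid point loses no buyer and costs at most one step per sale. Dütting *et al.* [1] study the underlying one-sided Lipschitz property in general. Our contribution is to observe that obsolescence cost has the same one-sided behavior, and that upward rounding preserves the politeness constraints under (5).

When $a\equiv1$, the objective is total waiting time, which Newell [7] studied for vehicle dispatching. Karanika *et al.* [5] use the same objective for polling devices. Their equation (2) separates off a schedule-independent integral, as our (4) does in the weighted case.

## 6 Conclusion

The discretization guarantee of [2] follows from the fact that postponing every probe to the grid delays each update by at most one cell. For grids satisfying (5), this gives an error of at most $\alpha\Lambda(0,T)$, whatever the number of probes, and requires only that $a$ and $\lambda$ be nonnegative and integrable.

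The argument concerns a single source. If several sources shared a limit on the client's probing capacity, upward rounding could crowd too many probes onto one grid point, and feasibility would need a further argument.
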